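# Probability flow gradients are optimal to within a factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-sample estimators that combine likelihood ratio (LR) and reparameterization (RP) gradients are parameterized by a flow field and a sampling distribution. It has been open which pair is best, and how much could be gained outside this family. We answer both questions in the minimax sense, for objectives whose values and gradients are bounded in mean square. The best pair is determined by a convex problem over potentials, with value $V^\star$. Averaging $n$ copies of it gives variance at most $V^\star/n$. We prove that every unbiased estimator using $n$ evaluations has worst-case variance at least $V^\star/(2n-1)$, even if it is nonlinear, adapts its samples, couples them, or uses higher derivatives. The factor of two is sharp, and it disappears when there is one parameter or no common random numbers. Bias gives no further gain as $n\to\infty$. As applications, we find the optimal estimator in closed form for symmetric unimodal location families, show that weighted averaging of LR and RP is asymptotically the best flow for Gaussian means, and obtain the minimax rate $d^{4/3}/n$ for $d$ Bernoulli variables.

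## 1 INTRODUCTION

Policy search and variational inference rely on Monte Carlo estimates of $\nabla_\theta\mathbb E_{p(x;\theta)}[\phi(x)]$, where $x\in\mathbb R^d$ and $\theta\in\mathbb R^k$. The LR estimator builds this estimate from values of $\phi$ (Glynn, 1990; Williams, 1992). The RP estimator builds it from gradients of $\phi$ (Kingma and Welling, 2014; Rezende et al., 2014). Parmas and Sugiyama (2021) showed that every unbiased single-sample estimator that is linear in $\phi(x)$ and $\nabla\phi(x)$ is a *probability flow* estimator,

$$
E_{\theta_i}=\frac pq\,u_i\cdot\nabla\phi+\frac1q\Big(\nabla\cdot(p\,u_i)+\frac{\partial p}{\partial\theta_i}\Big)\phi,\qquad x\sim q. \tag{1}
$$

They left the best choice of $(u,q)$ as an open problem. They also pointed out that Eq. (1) excludes estimators with coupled samples or second derivatives.

Which flow is best, and what do we lose by using only flows? We give two answers: (i) the best pair $(u,q)$ is dual to a potential whose value and slope are jointly bounded (Sec. 3); (ii) this potential generates a family of objectives that is hard for all estimators (Sec. 4).

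Our main result is Thm. 2. For any family of distributions that admits a flow of finite cost, and any budget, no unbiased estimator improves on the worst-case variance of the best flow by more than the factor $2k/(k+1)$. Finding a near-optimal gradient estimator therefore reduces to one convex problem. We work out three instances in Sec. 5.

## 2 PRELIMINARIES

Sec. 2.1 defines the objectives and the competing estimators. Sec. 2.2 writes the flow estimator in a form that also covers discrete distributions. Sec. 2.3 reviews what is known about optimality.

### 2.1 Setup

**Notation:** $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The Jacobian of $f$ is $Df$.

Fix $\theta$, and for $\phi\in C_c^\infty(\mathbb R^d)$ write
$$
T\phi=\nabla_\theta\,\mathbb E_{p(x;\theta)}[\phi(x)]\in\mathbb R^k .
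$$
We assume that this derivative exists. The distribution $p$ need not have a density.

In applications, $\phi$ also depends on a random *seed* $\xi$, such as a minibatch or the noise of an environment. An *objective* is a random smooth function $\phi(x;\xi)$ with a smooth mean $\Phi$ such that $\nabla\Phi=\mathbb E\nabla\phi$. To exclude boundary terms, we require all realizations to vanish outside a common compact set, which is arbitrary.

**Problem statement.** *There are i.i.d. seeds $\xi_1,\xi_2,\dots$, which can be accessed only through their labels. A call $(s,x)$ returns all derivatives of $\phi(\cdot\,;\xi_s)$ at $x$ of orders $0,\dots,r$. Estimate $T\Phi$ from $n$ calls.*

Here $r\ge1$ is fixed and arbitrary. An *estimator* is any measurable randomized algorithm, and it may choose each call after seeing the earlier answers. It is *uncoupled* if it never uses a seed twice. Antithetic sampling, measure-valued derivatives, common random numbers and control variates learned from the calls are all allowed.

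The class $\mathcal F(a,B)$ consists of the objectives that satisfy

$$
\mathbb E\big(\alpha\,\phi(x;\xi)+\beta\cdot\nabla\phi(x;\xi)\big)^2\le a^2\alpha^2+\beta^TB(x)\beta
\quad\text{for all }x,\alpha,\beta. \tag{2}
$$

The constant $a>0$ is the scale of the values. The continuous symmetric matrix field $B$ is the scale of the gradients, and we assume $B(x)\succeq c_0(1+|x|)^{-2}I$ for some $c_0>0$. A small $B$ favors RP. A large $B$, as in chaotic systems, favors LR.

The *risk* of an estimator $E$ is $\sup\mathbb E|E-T\Phi|^2$, where the supremum is over the class. The estimator is *unbiased* if $\mathbb E[E]=T\Phi$ throughout the class. Its risk is then its worst-case total variance.

### 2.2 Flow Estimators

**Definition 1 (Flow).** *A flow consists of a probability measure $q$ and fields $\psi:\mathbb R^d\to\mathbb R^k$ and $v:\mathbb R^d\to\mathbb R^{k\times d}$ such that*
$$
\int(\psi\phi+v\nabla\phi)\,dq=T\phi\quad\text{for all }\phi\in C_c^\infty. \tag{3}
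$$
*Its estimator is $E=\psi(x)\phi(x;\xi)+v(x)\nabla\phi(x;\xi)$ with $x\sim q$. Its cost is*
$$
V=\int\big(a^2|\psi|^2+\operatorname{tr}(vBv^T)\big)\,dq .
$$

Eq. (3) is the weak form of $\psi q-\nabla\cdot(vq)=\nabla_\theta p$. For positive densities it gives Eq. (1), with $(p/q)u_i$ as the rows of $v$. Applying Eq. (2) to each row shows that a flow of finite cost is unbiased and has $\mathbb E|E|^2\le V$.

Our only further assumption on $p$ is that **some flow has finite cost**. For example, LR is such a flow in any regular family with finite Fisher information. The assumption makes $T$ continuous in the $C^1$ norm on functions supported in a fixed compact set. We write $V^\star$ for the infimum of the cost.

### 2.3 Prior Work on Optimal Gradient Estimators

**Optimizing part of the flow:** Jankowiak and Obermeyer (2018) fixed $q=p$ and $\psi=0$, and selected the flow by optimal transport. Parmas and Sugiyama (2019) fixed $v=0$ and optimized $q$, treating $\phi$ as noise. Parmas et al. (2018) and Oden (2026) optimized a scalar weight between LR and RP. These methods are practical, but each is optimal only within a slice of Eq. (1).

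**Leaving the family:** Coupled samples appear in measure-valued derivatives (Pflug, 1996), in the estimators of Walder et al. (2019), and in ARM and DisARM (Yin and Zhou, 2019; Dong et al., 2020). These works construct and compare particular estimators. Minimax lower bounds are available for estimating a derivative at one point from noisy values (Lam et al., 2020; Alabdulkareem and Honorio, 2020), but they do not treat general distributions or gradient observations.

**Duality:** Thm. 1 adapts a classical argument from optimal design (Elfving, 1952) and from minimal flows and mass optimization (Beckmann, 1952; Bouchitté and Buttazzo, 2001). For $q=p$ and isotropic constant $B$, the cost is the energy of the Hellinger–Kantorovich geometry (Liero et al., 2018). Jaffe et al. (2026) used that geometry for a different problem, trading variance against sensitivity in parameter estimation.

These tools can locate the best member of a linear family. They do not limit what can be learned by adaptively probing the same random function many times. That limit is our main contribution.

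## 3 A POTENTIAL VIEW OF THE BEST FLOW

Call $f\in C_c^\infty(\mathbb R^d;\mathbb R^k)$ a *potential* if

$$
\frac{|f|^2}{a^2}+\operatorname{tr}\big(Df\,B^{-1}Df^T\big)\le1\quad\text{everywhere}, \tag{4}
$$

and put $\langle T,f\rangle=\sum_i(Tf_i)_i$. With $Jf=(f/a,\ Df\,B^{-1/2})$, Eq. (4) reads $|Jf|\le1$. With $W=(a\psi,\ vB^{1/2})$, the cost of a flow is $\int|W|^2dq$. Testing the $i$th row of Eq. (3) against $f_i$ and summing gives

$$
\langle T,f\rangle=\int\langle W,Jf\rangle\,dq\le\sqrt V . \tag{5}
$$

Every potential therefore bounds the cost of every flow from below. The best such bound is exact.

**Theorem 1 (The best flow and sampling distribution).** *Let $\nu=\sup\langle T,f\rangle$, taken over potentials. Then $V^\star=\nu^2$, and some flow attains this cost. For every optimal flow and every maximizing sequence $f^{(j)}$, we have $\nu Jf^{(j)}\to W$ in $L^2(q)$.*

*Proof.* Eq. (5) gives $\nu^2\le V^\star<\infty$. If $\nu=0$, then $T=0$ and the zero flow is optimal.

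Otherwise, $Jf\mapsto\langle T,f\rangle$ is a linear functional of norm $\nu$ on a subspace of $C_0(\mathbb R^d;\mathbb R^{k\times(d+1)})$. By the Hahn–Banach and Riesz theorems, it is represented by a matrix-valued measure of total variation $\nu$. Write this measure as $Wq$, where $q$ is a probability measure and $|W|=\nu$. Define $\psi$ and $v$ from $W$. Taking $f=\phi e_i$ gives Eq. (3), and the cost is $\nu^2$.

Finally, every optimal flow satisfies $\int|W-\nu Jf^{(j)}|^2dq\le2\nu^2-2\nu\langle T,f^{(j)}\rangle\to0$. ∎

When a maximizing sequence converges locally in $C^1$ to some $f$, the optimal estimator is

$$
E=\nu\Big(\frac{f(x)}{a^2}\,\phi+Df(x)B(x)^{-1}\nabla\phi\Big). \tag{6}
$$

The height of the potential weights the value, and its slope weights the gradient. Eq. (3) is then a linear equation for $q$.

Two observations apply when $B$ is constant.

- If $T$ is a finite measure, any bounded Lipschitz $f$ that satisfies Eq. (4) almost everywhere gives a valid lower bound on $\nu$. To see this, cut it off slowly and mollify it.
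- If $p$ is a positive density with integrable $\nabla_\theta p$, requiring $q$ to be a density does not change $V^\star$. Mollify $Wq$, add the resulting $L^1$-small error in $\nabla_\theta p$ to the $\psi$ part, and sample proportionally to the norm. Thus $V^\star$ is also the optimal value in Eq. (1) itself.

## 4 A LOWER BOUND FOR ALL GRADIENT ESTIMATORS

We now show that a potential also obstructs estimators that are not flows. Define

$$
N=\begin{cases}n&\text{for uncoupled estimators},\\[2pt] \min\big\{2n-1,\ \tfrac{2k}{k+1}\,n\big\}&\text{for arbitrary estimators}.\end{cases}
$$

**Theorem 2 (Flows are optimal to within a factor of two).** *On $\mathcal F(a,B)$, for all $d,k,n,r\ge1$:*

1. *The average of $n$ independent copies of the optimal flow estimator is unbiased and has risk at most $V^\star/n$.*
2. *Every unbiased estimator with $n$ calls has risk at least $V^\star/N$.*
3. *Every estimator with $n$ calls has risk at least $V^\star\big/\big(\sqrt N+\sqrt{2k(k+4)}\big)^2$.*

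In particular, the minimax variance of unbiased estimators is exactly $V^\star/n$ if they are uncoupled, if $k=1$, or if $n=1$.

Part 1 follows from Thm. 1. For the other parts, we hide a vector $t\in\mathbb R^k$ in the mean $\Phi=t\cdot f$ and spend the rest of the allowance in Eq. (2) on noise. The first call to a seed will reveal at most one unit of information about $t$. Each later call will reveal at most two units, one from the value and one from the gradient.

**Lifting the potential to a sphere:** Fix a potential $f$ with $\langle T,f\rangle\ge0$ and strict inequality in Eq. (4). Let $A$ be the matrix with columns $Tf_j$. Then $T(t\cdot f)=At$ and $\operatorname{tr}A=\langle T,f\rangle$. Put

$$
h=\sqrt{1-|f|^2/a^2},\qquad U=(f,\ ah):\mathbb R^d\to\mathbb R^{k+1}.
$$

Since $|U|=a$, we have $U^TDU=0$. Since $\nabla h=-Df^Tf/(a^2h)$, we also have
$$
DU^TDU=Df^T\Big(I+\frac{ff^T}{a^2h^2}\Big)Df\preceq h^{-2}Df^TDf .
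$$
Eq. (4) says that $\operatorname{tr}(Df\,B^{-1}Df^T)<h^2$. Therefore

$$
\operatorname{tr}(B^{-1}DU^TDU)<1,\qquad\text{and so}\qquad C:=B-DU^TDU\succ0. \tag{7}
$$

**An ideal oracle:** Let $\sigma>0$ and $|t|^2+\sigma^2\le1$. Seed $s$ carries a vector $g_s=(t,0)+\sigma\gamma_s$, with independent $\gamma_s\sim\mathcal N(0,I_{k+1})$. If the $l$th call is $(s,x)$, the ideal oracle returns

$$
\text{value}=U(x)^Tg_s,\qquad\text{gradient}=DU(x)^Tg_s+\sigma C(x)^{1/2}Z_l, \tag{8}
$$

where $Z_l\sim\mathcal N(0,I_d)$ is drawn afresh. By relabeling, we may assume that only seeds $1,\dots,n$ are used. Let $P$ project onto the first $k$ coordinates. The score of $(g_1,\dots,g_n)$ with respect to $t$ is $S=\sigma^{-1}\sum_sP\gamma_s$.

**Lemma 1 (Information per call).** *Let $H$ be the transcript of an algorithm that makes $n$ calls to the ideal oracle, together with its internal randomness. Then $\mathbb E_t\big|\mathbb E_t[S\mid H]\big|^2\le N/\sigma^2$.*

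*Proof.* Fix $t$ and the internal randomness. Each answer is equivalent to a linear observation of one $\gamma_s$, with independent Gaussian noise, along directions determined by earlier answers. By induction, the $\gamma_s$ are conditionally independent Gaussians given the transcript, with covariances $\Lambda_s\preceq I$. An observation of $M^T\gamma_s$ with noise covariance $C'$ decreases $\Lambda=\Lambda_s$ by

$$
\Lambda M(M^T\Lambda M+C')^{+}M^T\Lambda. \tag{9}
$$

Let $i_s=\operatorname{tr}\big(P(I-\Lambda_s)P^T\big)\le k$. The law of total variance gives $\sigma^2\,\mathbb E|\mathbb E[S\mid H]|^2=\mathbb E\sum_si_s$. We bound the increase of $i_s$ at each call.

*First call to a seed.* Here $\Lambda=I$, $M=[U,DU]$ and $C'=\operatorname{diag}(0,C)$, so $M^TM+C'=\operatorname{diag}(a^2,B)$. Since $PM=[f,Df]$, the increase equals the left-hand side of Eq. (4), which is at most 1.

*A later value.* The matrix in Eq. (9) has rank at most one and is bounded by $\Lambda\preceq I$. Its trace is at most 1.

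*A later gradient.* Let $\Lambda$ be the covariance after the value has been observed, and put $G=DU^T\Lambda DU$. Then $G+C\preceq B$. Using $\Lambda^2\preceq\Lambda$ and Eq. (7), the trace of Eq. (9) is at most
$$
\operatorname{tr}\big((G+C)^{-1}G\big)=d-\operatorname{tr}\big((G+C)^{-1}C\big)\le d-\operatorname{tr}(B^{-1}C)=\operatorname{tr}(B^{-1}DU^TDU)\le1 .
$$

A seed called $m\ge1$ times therefore has
$$
i_s\le\min\{k,\,2m-1\}\le\frac{1}{k+1}\,k+\frac{k}{k+1}(2m-1)=\frac{2k}{k+1}\,m .
$$
Summing over the seeds that were used gives $\sum_si_s\le N$ in both cases of the definition of $N$. ∎

The ideal oracle is not an objective, because its gradients are not the derivatives of its values. The next lemma shows that $n$ calls cannot exploit the difference. We supply the missing gradient noise by oscillations of tiny amplitude, an idea that goes back to the corrugations of Nash (1954).

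**Lemma 2 (Realization).** *Let $E$ be an estimator with $n$ calls and risk $R<\infty$ on $\mathcal F(a,B)$, and let $0<\kappa<1$. There is an algorithm $E'$ with $n$ calls to the ideal oracle such that*
$$
\mathbb E_t|E'-\kappa At|^2\le R\qquad\text{whenever }|t|^2+\sigma^2\le1 .
$$
*If $E$ is uncoupled, so is $E'$. If $E$ is unbiased, then $\mathbb E_t[E']=\kappa At$.*

*Proof.* See App. A. ∎

*Proof of Thm. 2, parts 2 and 3.* Assume that the risk $R$ is finite. Fix $\sigma<1$ and take $E'$ from Lemma 2.

Suppose that $E$ is unbiased. For small $t$,
$$
\kappa At=\mathbb E_t[E']=\mathbb E_0\big[E'\exp\big(t\cdot S-n|t|^2/(2\sigma^2)\big)\big].
$$
Since $E'$ is square integrable, we may differentiate at $t=0$. Taking the trace and applying Lemma 1 gives
$$
\kappa\langle T,f\rangle=\mathbb E_0[E'\cdot S]=\mathbb E_0\big[E'\cdot\mathbb E_0[S\mid H]\big]\le\sqrt{RN}/\sigma .
$$
Let $\kappa,\sigma\to1$ and $\langle T,f\rangle\to\nu$. This proves part 2.

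For part 3 we use the van Trees argument (Gill and Levit, 1995). Put $\tau^2=1-\sigma^2$ and draw $t$ from the density $\varrho(t)\propto(1-|t|^2/\tau^2)_+^2$. A radial integration gives $\mathbb E|\nabla\log\varrho|^2=2k(k+4)/\tau^2$.

The joint density of $(t,g_1,\dots,g_n)$ is $C^1$ and compactly supported in $t$. Given the $g_s$, the output $E'$ does not depend on $t$. Integration by parts in $t$ therefore yields
$$
\kappa\langle T,f\rangle=\mathbb E\big[(E'-\kappa At)\cdot(S+\nabla\log\varrho(t))\big].
$$
We may replace $S$ by $\mathbb E_t[S\mid H]$. This has mean zero given $t$, so it is orthogonal to $\nabla\log\varrho(t)$. The Cauchy–Schwarz inequality and Lemma 1 give
$$
\kappa^2\langle T,f\rangle^2\le R\Big(\frac N{\sigma^2}+\frac{2k(k+4)}{1-\sigma^2}\Big).
$$
The minimum of the bracket over $\sigma$ is $(\sqrt N+\sqrt{2k(k+4)})^2$. Let $\kappa\to1$ and $\langle T,f\rangle\to\nu$. ∎

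**The factor of two is attained:** A coupled estimator can use the gradient at each point for one parameter and the value for another.

**Theorem 3 (Sharpness).** *Let $k=2m-1$, $d=1$ and $B=1$, and let $n$ be a multiple of $m$. There are a family $p(x;\theta)$ and an unbiased estimator with risk at most*
$$
\Big(1+\frac{4m^2}{a^2}\Big)\frac{k+1}{2k}\cdot\frac{V^\star}{n}.
$$
*Letting $a\to\infty$ shows that the factor $2k/(k+1)$ cannot be reduced for any odd $k$.*

*Proof.* Take $m$ atoms at the locations $j+m\theta_j$, for $j=1,\dots,m$. Start with equal weights, and let $\theta_{m+j}$ transfer weight from atom $j$ to atom $j+1$, for $j<m$. At $\theta=0$,
$$
(T\phi)_j=\phi'(j),\qquad(T\phi)_{m+j}=\phi(j+1)-\phi(j)=\int_j^{j+1}\phi' .
$$
These formulas provide a flow of finite cost. They also show that $m$ calls to one seed determine $T\phi(\cdot\,;\xi)$, and that each of its coordinates has second moment at most 1. Averaging over $n/m$ seeds gives risk at most $km/n=\frac{k+1}{2k}\cdot\frac{k^2}{n}$.

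Now take a smooth curve $f$ with $f(1)=0$, with $f'(j)=e_j$, and with $f'=e_{m+j}$ on $[j+\eta,j+1-\eta]$. Interpolate $f'$ by convex combinations, and return to zero outside $[1,m]$ while keeping $|f'|\le1$ and $|f|\le2m$. Then $\langle T,f\rangle\to k$ as $\eta\to0$, and $f/\sqrt{1+4m^2/a^2}$ is a potential. Hence $k^2\le(1+4m^2/a^2)V^\star$. ∎

**Bounding only the gradient:** Stochastic optimization often assumes only that $\mathbb E|\nabla\phi(x;\xi)|^2\le1$ for all $x$. Call this class $\mathcal L$. On $\mathcal L$ we use flows with $\psi=0$ and measure their cost by $\int\|v\|_{\rm op}^2dq$, which bounds their second moment. Assume that one such flow has finite cost.

**Corollary 1.** *The least cost on $\mathcal L$ is attained and equals*
$$
V^\star_{\mathcal L}=\big(\sup\{\langle T,f\rangle:\ f\in C_c^\infty,\ \|Df\|_*\le1\text{ everywhere}\}\big)^2 .
$$
*Thm. 2 holds on $\mathcal L$ with $V^\star_{\mathcal L}$ in place of $V^\star$.*

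*Proof.* Repeat the proof of the value and its attainment in Thm. 1, with $Jf=Df$ and the duality between the nuclear and operator norms. This gives the formula and part 1.

For the lower bounds, take $f$ with $\|Df\|_*\le1$ and set
$$
B=\big((Df^TDf)^{1/2}+\eta I\big)/(1+d\eta).
$$
Then $\operatorname{tr}B\le1$, so $\mathcal F(a,B)\subset\mathcal L$. Also, $\operatorname{tr}(Df\,B^{-1}Df^T)\le1+d\eta$. Thus $f/\sqrt{1+d\eta+\sup|f|^2/a^2}$ is a potential for $\mathcal F(a,B)$. Apply Thm. 2, and let $\eta\to0$ and $a\to\infty$. ∎

## 5 BENEFIT OF KNOWING THE OPTIMUM

To certify an estimator against all competitors, it now suffices to exhibit one potential. We illustrate this with three case studies.

**Case study 1 (Location families).** *Let $d=k=1$, $B=b^2$ and $p(x;\theta)=p(x-\theta)$ at $\theta=0$, where the density $p$ is $C^1$, even, and nonincreasing on $[0,\infty)$. Let $\omega(x)$ be $bx/a$ clipped to $[-\pi/2,\pi/2]$. Then $\nu=b\int p\cos\omega\,dx$, and an optimal flow is*

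$$
E=\nu\Big(\frac{\sin\omega(x)}a\,\phi+\frac{\cos\omega(x)}b\,\phi'\Big),\qquad
q(x)=\begin{cases}\dfrac{b}{\nu\cos^2\omega(x)}\displaystyle\int_{|x|}^\infty|p'(y)|\cos\omega(y)\,dy,&|x|<\dfrac{\pi a}{2b},\\[10pt] a|p'(x)|/\nu,&\text{otherwise}.\end{cases}
$$

To verify this, we check that $\psi q-(vq)'=-p'$. Outside the central interval this is immediate. Inside, multiplying by $\cos\omega$ turns it into $(\nu/b)(q\cos^2\omega)'=p'\cos\omega$, which holds by the definition of $q$. The flux $vq$ tends to zero at the endpoints, so no boundary term appears.

The function $f=a\sin\omega$ satisfies Eq. (4) with equality and has $\langle T,f\rangle=\nu$. Testing the equation against $f$ gives $\int q=1$. The cost is $\nu^2$, so the flow is optimal. Since $k=1$, averaging it is exactly minimax among all unbiased estimators, for every $n$.

The estimator uses only the gradient at the mode, uses only the value in the tails, and rotates between them. Its weights and sampling density tend to those of RP as $a/b\to\infty$. As $a/b\to0$, they tend to those of the slice ratio gradient of Parmas and Sugiyama (2019).

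**Case study 2 (Gaussian means).** *Let $p=\mathcal N(\theta,I_d)$ at $\theta=0$, and let $B=b^2I$. Put $\lambda=b^2/(a^2+b^2)$. The weighted average $E=\lambda x\phi+(1-\lambda)\nabla\phi$ with $x\sim p$ has cost at most $(1+2/d)V^\star$.*

Its cost is $c^2d$, where $c^2=a^2b^2/(a^2+b^2)$. For the lower bound, take
$$
f=cx/\ell,\qquad\ell^2=\lambda|x|^2+(1-\lambda)d .
$$
Then $Df=(c/\ell)(I-\lambda xx^T/\ell^2)$. The two terms of Eq. (4) are at most $\lambda|x|^2/\ell^2$ and $(1-\lambda)d/\ell^2$, which sum to 1. With $Y\sim\chi^2_{d+2}$, Jensen's inequality gives
$$
\langle T,f\rangle=c\,\mathbb E\frac{|x|^2}{\ell}=cd\,\mathbb E\big(\lambda Y+(1-\lambda)d\big)^{-1/2}\ge\frac{cd}{\sqrt{d+2}} .
$$

The weight $\lambda$ is the inverse variance weighting of Parmas et al. (2018), applied to the costs $a^2d$ and $b^2d$. In high dimension, no flow field, importance sampler or other uncoupled unbiased estimator improves on its leading constant.

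**Case study 3 (Bernoulli variables).** *Let $x\in\{0,1\}^d$ have independent coordinates with logits $\theta$, and consider the class $\mathcal L$.*

For Gaussian means, RP has cost 1 on $\mathcal L$ in every dimension. The following theorem determines how much more the discrete problem costs.

**Theorem 4 (The price of discreteness).** *For all logits, $V^\star_{\mathcal L}\le d^{4/3}/3$. At $\theta=0$, $V^\star_{\mathcal L}\ge d^{4/3}/36$, so the minimax risk of unbiased estimators lies between $d^{4/3}/(72n)$ and $d^{4/3}/(3n)$. At $\theta=0$, an unbiased estimator that uses no derivatives outside $\{0,1\}^d$ has risk at least $d^{3/2}/(48n)$.*

*Proof.* See App. B. ∎

The last bound covers LR with sampled baselines, ARM and DisARM. Differentiating the objective away from the vertices is therefore necessary for the optimal rate. The flow that attains the rate relaxes about $d^{1/3}$ coordinates. Like REBAR (Tucker et al., 2017), it splits the gradient into a relaxed term and a correction.

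## 6 CONCLUSIONS

We determined the best combination of flow field and sampling distribution under mean square bounds on the objective. We proved that all other unbiased designs gain at most a sharp factor of two over it, and that bias does not help asymptotically.

These are worst-case statements over random objectives. They do not exclude larger gains from further information, such as bounds on curvature, almost sure bounds, or the absence of seed noise. They show that any larger gain for an unbiased estimator must come from information beyond the assumed moment bounds.

## References

Alabdulkareem, A. and Honorio, J. (2020). Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv:2003.13881.

Beckmann, M. (1952). A continuous model of transportation. *Econometrica*.

Bouchitté, G. and Buttazzo, G. (2001). Characterization of optimal shapes and masses through Monge–Kantorovich equation. *J. Eur. Math. Soc.*

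Dong, Z., Mnih, A., and Tucker, G. (2020). DisARM: An antithetic gradient estimator for binary latent variables. *NeurIPS*.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.*

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.

Glynn, P. W. (1990). Likelihood ratio gradient estimation for stochastic systems. *Commun. ACM*.

Jaffe, A. Q., Yang, C., García Trillos, N., and Sen, B. (2026). Optimal tradeoffs between variance and sensitivity, via Hellinger–Kantorovich geometry. arXiv:2610.35858.

Jankowiak, M. and Obermeyer, F. (2018). Pathwise derivatives beyond the reparameterization trick. *ICML*.

Kingma, D. P. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.

Lam, H., Li, H., and Zhang, X. (2020). Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.

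Liero, M., Mielke, A., and Savaré, G. (2018). Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*

Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.*

Oden, K. D. (2026). Malliavin calculus as stochastic backpropagation. arXiv:2602.17013.

Parmas, P., Rasmussen, C. E., Peters, J., and Doya, K. (2018). PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*.

Parmas, P. and Sugiyama, M. (2019). A unified view of likelihood ratio and reparameterization gradients and an optimal importance sampling scheme. arXiv:1910.06419.

Parmas, P. and Sugiyama, M. (2021). A unified view of likelihood ratio and reparameterization gradients. *AISTATS*.

Pflug, G. C. (1996). *Optimization of Stochastic Models*. Kluwer.

Rezende, D. J., Mohamed, S., and Wierstra, D. (2014). Stochastic backpropagation and approximate inference in deep generative models. *ICML*.

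Tucker, G., Mnih, A., Maddison, C. J., Lawson, D., and Sohl-Dickstein, J. (2017). REBAR: Low-variance, unbiased gradient estimates for discrete latent variable models. *NeurIPS*.

Walder, C. J., Roussel, P., Nock, R., Ong, C. S., and Sugiyama, M. (2019). New tricks for estimating gradients of expectations. arXiv:1901.11311.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.

Yin, M. and Zhou, M. (2019). ARM: Augment-REINFORCE-merge gradient for stochastic binary networks. *ICLR*.

# Supplementary Materials

## A Realizing the ideal oracle by smooth objectives

We prove Lemma 2. A *jet* is the vector of distinct partial derivatives of orders $0,\dots,r$ at a point. We may assume that $E$ never repeats a call $(s,x)$, because a repeat can be replaced by an ignored call at a new point.

**Construction:** For small $\epsilon>0$, tile $\mathbb R^d$ by cubes of side $\epsilon$, and shift the tiling uniformly at random. For the cube with center $c$, let $\eta_c$ be the translate of a fixed smooth bump with these properties:

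- It takes values in $[0,1]$ and is supported inside the cube.
- It equals 1 on the concentric *core* of side $\epsilon(1-\sqrt\epsilon)$.
- Its gradient is $O(\epsilon^{-3/2})$.

Define
$$
U_\epsilon(x)=U(x)+\sum_c\eta_c(x)\big[U(c)+DU(c)(x-c)-U(x)\big].
$$
The bracket is $O(\epsilon^2)$ and its gradient is $O(\epsilon)$. Hence $U_\epsilon\to U$ in $C^1$, uniformly in the shift. On each core, $U_\epsilon$ is affine.

Let $\operatorname{saw}_\epsilon$ be a smoothed triangle wave of period 1, with $|\operatorname{saw}_\epsilon|\le1$ and $|\operatorname{saw}_\epsilon'|\le1$. Choose it to be locally affine with slope $\pm1$ outside a set of measure $\epsilon$ per period. Define
$$
O_\epsilon(x)=\sum_c\eta_c(x)\sum_{j=1}^dZ_{c,j}\,\epsilon^2\operatorname{saw}_\epsilon\!\Big(\frac{(C(c)^{1/2}x)_j}{\epsilon^2}+\omega_{c,j}\Big),
$$
where the $Z_{c,j}$ are standard normal and the phases $\omega_{c,j}$ are uniform on $[0,1]$.

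Let $\zeta$ be the centered Gaussian field with covariance $e^{-|x-y|^2/2}$. Its paths are smooth, and $(\zeta(x),\nabla\zeta(x))$ has identity covariance. Its jets at finitely many distinct points are jointly nondegenerate. Indeed, its spectral density is positive, and exponentials with distinct frequencies are linearly independent over polynomials.

Let $g\sim\mathcal N((t,0),\sigma^2I)$. All these ingredients are independent, and one seed consists of one copy of each. Set
$$
\tilde\phi_\epsilon=g\cdot U_\epsilon+\sigma O_\epsilon+\delta\zeta,\qquad\phi_\epsilon=\kappa\chi\tilde\phi_\epsilon .
$$
The constant $\delta>0$ is fixed below. The cutoff $\chi\in C_c^\infty$ takes values in $[0,1]$, equals 1 near $\operatorname{supp}f$, and satisfies
$$
a^2\,\nabla\chi^TB^{-1}\nabla\chi\le(\kappa^{-1/2}-1)^2. \tag{10}
$$
By the lower bound on $B$, one can take $\chi(x)=\chi_0(\log(1+|x|^2)/L)$ for a fixed cutoff $\chi_0$ and large $L$.

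**Membership in the class:** Write $Q_x(\alpha,\beta)$ for the right-hand side of Eq. (2). The cross moments of the three terms of $\tilde\phi_\epsilon$ vanish, and $\mathbb E[gg^T]\preceq I$. Uniformly on $\operatorname{supp}\chi$, we obtain
$$
\begin{aligned}
\mathbb E(\alpha\tilde\phi_\epsilon+\beta\cdot\nabla\tilde\phi_\epsilon)^2
&\le|\alpha U+DU\beta|^2+\beta^TC\beta+(\delta^2+o(1))(\alpha^2+|\beta|^2)\\
&=Q_x(\alpha,\beta)+(\delta^2+o(1))(\alpha^2+|\beta|^2).
\end{aligned}
$$
The form $Q_x$ is uniformly positive definite on $\operatorname{supp}\chi$. We can therefore fix $\delta$, independently of $t$ and $\sigma$, so that this expression is at most $Q_x/\kappa$ for all small $\epsilon$.

Multiplication by $\chi$ replaces $(\alpha,\beta)$ by $(\chi\alpha+\beta\cdot\nabla\chi,\ \chi\beta)$. By Eq. (10) and the triangle inequality, this multiplies $Q_x$ by at most $1/\kappa$. The prefactor $\kappa$ in $\phi_\epsilon$ cancels both losses, so Eq. (2) holds.

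For small $\epsilon$, the mean is $\Phi_\epsilon=\kappa\,t\cdot\mathbb E[PU_\epsilon]$. It is smooth and converges to $\kappa\,t\cdot f$ in $C^1$ within a fixed compact set. Thus $\phi_\epsilon\in\mathcal F(a,B)$ and $T\Phi_\epsilon\to\kappa At$.

**The algorithm $E'$:** Draw private independent copies $\zeta_s$ of $\zeta$, and run $E$. Answer its call $(s,x)$ as follows.

1. Take the value and gradient from the ideal oracle, and set the higher derivatives to zero.
2. Add the jet of $\delta\zeta_s$ at $x$.
3. Multiply by $\kappa\chi$ using the Leibniz rule.

This algorithm does not depend on $t$, and it is uncoupled if $E$ is. Step 3 is the same deterministic operation that turns jets of $\tilde\phi_\epsilon$ into jets of $\phi_\epsilon$. It therefore suffices to compare the answers before that step.

**Fixed calls:** Fix a list $\mathbf c$ of $n$ distinct calls. Let $Y_\epsilon$ be the jets of $g\cdot U_\epsilon+\sigma O_\epsilon$ at these calls, and let $Y$ be the ideal jets from step 1.

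For small $\epsilon$, distinct points with the same seed lie in distinct cubes. With probability tending to 1, every point lies inside a core and every relevant phase falls in an affine part of $\operatorname{saw}_\epsilon$. On this event the higher derivatives vanish, the value is $g\cdot U(x)+o_{\mathbb P}(1)$, and the gradient is
$$
DU(c)^Tg+\sigma C(c)^{1/2}(\pm Z_{c,1},\dots,\pm Z_{c,d})^T .
$$
The signs are independent of the $Z_{c,j}$, and different calls involve different $Z_{c,j}$. Hence $Y_\epsilon\to Y$ in distribution.

Let $\Gamma_{\mathbf c}$ be the joint density of the jets of the fields $\delta\zeta_s$ at these calls. By nondegeneracy, it is bounded and continuous. The densities of the answers therefore converge at every point:
$$
F_\epsilon(y;\mathbf c):=\mathbb E\,\Gamma_{\mathbf c}(y-Y_\epsilon)\ \longrightarrow\ F(y;\mathbf c):=\mathbb E\,\Gamma_{\mathbf c}(y-Y)
\quad\text{for all }y\text{ and }\mathbf c. \tag{11}
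$$

**Adaptive calls:** Fix the internal randomness of $E$. The answers $y=(y_1,\dots,y_n)$ then determine a list of calls $\mathbf c(y)$, whose $l$th entry depends only on $y_1,\dots,y_{l-1}$.

Condition on everything except the fields $\zeta_s$. Given the earlier answers, the next call is fixed, and its answer has the usual conditional Gaussian density. The product of these conditional densities is the joint Gaussian density for the list $\mathbf c(y)$, evaluated at $y$. Averaging over the conditioned variables shows that the transcript has density $F_\epsilon(y;\mathbf c(y))$ for the true objective and $F(y;\mathbf c(y))$ in the simulation.

Both are probability densities in $y$. By Eq. (11) and Scheffé's lemma, the transcript laws converge in total variation. Dominated convergence removes the conditioning on the internal randomness.

**Conclusion:** The output of $E$ on $\phi_\epsilon$ converges in law to the output of $E'$. Since $\mathbb E|E-T\Phi_\epsilon|^2\le R$ and $T\Phi_\epsilon\to\kappa At$, Fatou's lemma gives $\mathbb E_t|E'-\kappa At|^2\le R$. The outputs have bounded second moments, so their means also converge. If $E$ is unbiased, this gives $\mathbb E_t[E']=\kappa At$. ∎

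## B Derivations for Bernoulli variables

We prove Thm. 4. With $\mu=\mathbb E[x]$, we have $T\phi=\mathbb E[(x-\mu)\phi(x)]$.

**A flow:** Let $\lambda=d^{-2/3}$. Draw $x\sim p$ and an independent set $K$ that contains each coordinate independently with probability $\lambda$. Obtain $z$ from $x$ by replacing the coordinates in $K$ with independent uniform variables on $[0,1]$. Then
$$
T\phi=\mathbb E\big[(x-\mu)(\phi(x)-\phi(z))\big]+\mathbb E\big[(x-\mu)\phi(z)\big].
$$

The first term equals $\mathbb E[v_1\nabla\phi(y)]$, where $v_1=(x-\mu)(x-z)^T$ and $y$ is uniform on the segment from $z$ to $x$.

In coordinate $i$ of the second term, the event $i\in K$ contributes zero, because $z$ is then independent of $x_i$. The remainder is
$$
(1-\lambda)\mu_i(1-\mu_i)\,\mathbb E\big[\phi(z)|_{z_i=1}-\phi(z)|_{z_i=0}\big]
=\frac{1-\lambda}\lambda\,\mu_i(1-\mu_i)\,\mathbb E\big[1_{i\in K}\,\partial_i\phi(z)\big].
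$$
So the second term is $\mathbb E[v_2\nabla\phi(z)]$ for a diagonal matrix $v_2$ with $\|v_2\|_{\rm op}\le1/(4\lambda)$.

Toss a fair coin, and output $2v_1\nabla\phi(y)$ or $2v_2\nabla\phi(z)$. Averaging the matrix conditionally on the queried point gives a flow and does not increase the cost. Since $\mathbb E[|x-z|^2\mid x]=\lambda d/3$ and $\mathbb E|x-\mu|^2\le d/4$, the cost is at most
$$
2\Big(\frac{\lambda d^2}{12}+\frac1{16\lambda^2}\Big)=\frac7{24}\,d^{4/3}\le\frac{d^{4/3}}3 .
$$

**A potential:** Let $\theta=0$, and let $\Delta(z)$ be the distance from $z$ to $\{0,1\}^d$. Let $w:\mathbb R\to[-1,1]$ equal $-1$ below 0 and $1$ above 1, with $w'(y)=24\min(y,1-y)^2$ in between. Then
$$
\sum_iw'(z_i)\le24\Delta^2,\qquad\sum_iw'(z_i)^2\le144\Delta^2 .
$$
For $\rho>0$, define
$$
f_i(z)=d^{-1/2}\,w(z_i)\,(\rho-\Delta(z))_+ .
$$
This function is Lipschitz and compactly supported, and $\langle T,f\rangle=\rho\sqrt d/2$.

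Almost everywhere on $\{\Delta<\rho\}$, its Jacobian is $d^{-1/2}(\rho-\Delta)\operatorname{diag}(w'(z_i))$ plus a rank-one matrix of norm at most 1. Using $\Delta^2(\rho-\Delta)\le4\rho^3/27$ and $\Delta(\rho-\Delta)\le\rho^2/4$, we obtain

$$
\|Df\|_*\le1+\frac{32\rho^3}{9\sqrt d},\qquad|Df|\le1+\frac{3\rho^2}{\sqrt d}. \tag{12}
$$

Mollification preserves these bounds and changes $\langle T,f\rangle$ arbitrarily little. Taking $\rho=d^{1/6}/2$ gives
$$
\sqrt{V^\star_{\mathcal L}}\ge\frac9{13}\cdot\frac{d^{2/3}}4\ge\frac{d^{2/3}}6 .
$$
Corollary 1 now gives the bounds on the minimax risk.

**Estimators without derivatives away from the vertices:** Take $\rho=d^{1/4}/\sqrt3$, divide $f$ by 2, and mollify. By Eq. (12), $|Df|\le1$, and $\langle T,f\rangle^2$ is arbitrarily close to $d^{3/2}/48$.

Precompose each input coordinate with a smooth 1-Lipschitz map that is constant near 0 and near 1, and uniformly close to the identity. This preserves both properties and makes $f$ constant near every vertex.

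Consider $\phi=g\cdot f$ with $g\sim\mathcal N(t,\sigma^2I_k)$ and $|t|^2+\sigma^2\le1$. Since $\mathbb E|\nabla\phi|^2\le|Df|^2\le1$, this objective belongs to $\mathcal L$. All its derivatives of positive order vanish at the vertices. Each call therefore gives the estimator only one linear measurement of one seed vector.

The bound for values in Lemma 1 gives $\mathbb E|\mathbb E[S\mid H]|^2\le n/\sigma^2$. The proof of part 2 of Thm. 2, applied directly to this objective, gives $R\ge\langle T,f\rangle^2/n$. Hence $R\ge d^{3/2}/(48n)$. ∎
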